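# Polynomial-Time Loading of Generic Fading-Memory Recursive Networks from Their Outputs on a Fixed Set of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditions for the efficient loading of recursive neural networks usually let the number of hidden units grow with the training set, and they give no guarantee of generalization. We ask whether the topology of the training set can make loading efficient with no additional unit.

For tanh networks with $n\ge4$ hidden units and at least two pointers, we construct a fixed set of trees with about two examples per weight. Suppose that its targets are the real outputs of an unknown network, given with polynomially many bits, and that the state of this network settles exponentially fast along one list. Then a deterministic algorithm recovers all the weights, up to symmetry, unless they lie in an exceptional set of measure $\delta$. The time is polynomial in the number and magnitude of the weights, the settling time, $\log(1/\delta)$, and the number of bits requested. A single label suffices, so the examples may differ only in shape. Without the settling assumption, almost every network is still recovered from equally many trees, which then depend on the network and may be exponentially deep.

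*Key words:* Recursive Neural Networks, Loading Problem, Weight Recovery, Characteristic Sets.

## 1 Introduction

Loading a neural network is intractable in the worst case. The useful question is therefore which properties of a training set make it easy.

For structured data, Gori and Sperduti (2005) looked for the answer in the topology of the examples. Assuming that a solution with zero error exists, they used substructures shared by different graphs to bound the number of hidden units needed to avoid local minima. They concluded that structured inputs can be more favourable than vectors. They also noted that such bounds leave generalization aside.

We keep the assumption that a solution exists, and we again rely on shared substructures. Our aim is to find the network that produced the targets, at its own size and with a proven running time. The result is then correct on graphs outside the training set as well.

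The obstacle is that the inputs are discrete and the states are hidden. Weights are usually recovered from derivatives, and a tree cannot be moved by a small amount in a chosen direction. We show that depth and branching together can take the place of such movements.

### 1.1 Outline of the main result

Consider a tanh network with $n\ge 4$ hidden units, $o\ge2$ pointers, $m\ge1$ labels, and $p$ weights bounded by $W$. Assume that its state settles, with time constant $\mu$, along the constant list built on the first pointer. This holds if the first pointer matrix is a contraction, whatever the other matrices are.

Theorem 5.2 gives a set of at most $2(1+1/n)^2p$ trees that does not depend on the network. Outside a set of weights of measure $\delta$, sufficiently accurate real targets on these trees yield $\ell$ bits of every weight, up to symmetry. The accuracy required, in bits, and the time are polynomial in $p,W,\mu,\log(1/\delta)$ and $\ell$. No fixed set of fewer than $p$ graphs can determine the weights. The proof has five steps.

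i) Two long lists have distinct but exponentially close states.

ii) We exchange one list for the other at each of $n$ branches of a tree. This gives $n+1$ trees whose states are the corners of a very small, unknown simplex.

iii) Joining these trees in pairs gives first and mixed second derivatives of the network in unknown bases. A product of four derivative matrices cancels all but one basis, and its eigenvectors separate the hidden units. Explicit formulas then give all the weights.

iv) A correction loop removes the error of the finite differences, so one training set serves for every accuracy.

v) Outside the exceptional set, the shape of the simplex does not deteriorate as the lists grow. This is the main estimate, since the same weights act at every vertex.

Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 carries out steps iii) and iv) for arbitrary graphs with nearby states. Section 5 constructs such graphs and proves the main theorem. Section 6 states what remains open.

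## 2 Earlier studies on efficient loading

Judd (1990), Blum and Rivest (1992) and Šíma (2002) proved that loading is hard for various architectures. Baum (1991) showed that the choice of examples matters, by learning certain threshold networks in polynomial time with queries. For recursive networks, Frasconi et al. (1997) and Gori and Sperduti (2005) related the error surface to the topology of the data. For ReLU recurrent networks, Allen-Zhu et al. (2019) proved that gradient descent converges when the width is a large polynomial in the number and length of the sequences.

A sample whose presence in the training set guarantees identification is called a *characteristic set* in grammatical inference (Gold, 1978; de la Higuera, 1997). We construct a set of this kind. Efficient exact learning is known for finite automata (Angluin, 1987), multiplicity tree automata (Marušić and Worrell, 2015), and linear second-order recurrent networks (Rabusseau et al., 2019). These methods need finitely many states or a Hankel matrix of finite rank. A tanh network offers neither in general.

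Albertini and Sontag (1993) and Fefferman (1994) proved that the behaviour of a generic sigmoidal network on real inputs determines its weights. Fornasier et al. (2021) recover shallow networks from approximate Hessians, and their method is the closest to our step iii). Carlini et al. (2020) extract ReLU networks by finite differences, and Wei et al. (2026) carry cryptanalytic extraction to ReLU recurrent networks. Bhattamishra et al. (2026) learn an attention head from chosen real vectors. With discrete inputs, Chen et al. (2026) report the extraction of transformers from their logits, in experiments where the vocabulary is larger than the hidden dimension. We know of no earlier polynomial-time guarantee for a sigmoidal recursive network whose inputs vary only in shape.

Several of our tools are classical. Separating components through the eigenvectors of a quotient of matrices is due to Jennrich (Harshman, 1970). The correction loop is defect correction (Stetter, 1978). Section 5 uses a standard sublevel argument (Carbery et al., 1999) and Gaussian conditioning as in Bolthausen (2014).

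## 3 Processing data structures by recursive networks

We consider finite positional acyclic graphs with a supersource, which we call the root. Each vertex $v$ has a label $a(v)\in\{1,\dots,m\}$ and $o\ge2$ child positions, any of which may be empty. With $\sigma=\tanh$, the network of Frasconi et al. (1998) computes
$$
x_v=\sigma\Big(\sum_{k=1}^oA_kx_{ch_k[v]}+b_{a(v)}\Big)\in\mathbb R^n,\qquad y=\sigma(c^Tx_{\rm root}+c_0). \tag{1}
$$
An empty position has state $0$, and the bias is included in the vectors $b_a$. The weights form a vector $\omega\in\mathbb R^p$, where $p=on^2+mn+n+1$. Unless stated otherwise, $\omega\in[-W,W]^p$ with $W\ge1$. The learner knows $n$, $o$ and $m$.

Functions, products and quotients of vectors are taken entrywise. We write $D(v)$ for the diagonal matrix with diagonal $v$, and $e_j$ for the coordinate vectors. Norms are Euclidean or spectral, logarithms are binary, and "poly" denotes a polynomial with absolute nonnegative coefficients.

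Let $x(S)$ be the root state of a graph $S$. The graph $\langle S,S'\rangle$ has a root with label $1$, first child $S$ and second child $S'$. We abbreviate $\langle S,\emptyset\rangle$ to $\langle S\rangle$, and $b_1$ to $b$.

Permuting the hidden units or changing their signs leaves all outputs unchanged. Networks related in this way are *equivalent*. To *recover $\omega$ to $\ell$ bits* is to compute weights that differ by at most $2^{-\ell}$ from those of an equivalent network. This solves the loading problem and also gives generalization.

**Lemma 3.1** *If $\omega$ is recovered to $\ell$ bits, the output error on every graph with at most $h$ vertices per path is at most $2^{-\ell}(2pW)^{h+1}$.*

Proof: States have entries in $[-1,1]$ and $\sigma$ is 1-Lipschitz. An entrywise error $E$ at the children therefore gives an error of at most $pWE+p2^{-\ell}$ at the parent. The same bound holds at the output unit. Induction on $h$ gives the claim. □

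**Definition 3.1** *Let $\Lambda_0=\emptyset$, $\Lambda_{t+1}=\langle\Lambda_t\rangle$ and $z_t=x(\Lambda_t)$, so that $z_0=0$ and $z_{t+1}=\sigma(A_1z_t+b)$. The network* settles in time $\mu\ge1$ *if*
$$\|z_{t+1}-z_t\|\le\sqrt n\,e^{-t/\mu}\quad\text{for all }t\ge\mu .$$

This is the only form of fading memory that we need, and it concerns one trajectory. It holds if $\|A_1\|\le e^{-1/\mu}$. It also holds for some $\mu$ whenever $z_t$ tends to a fixed point whose Jacobian has spectral radius below one.

## 4 The loading problem for graphs with nearby states

**Definition 4.1** *A* frame *is a list of graphs $S_0,\dots,S_n$. Put $S^1_i=S_i$ and $S^2_i=\langle S_i\rangle$. The* training set of the frame *consists of the following blocks, in each of which $i$ and $j$ range over $0,\dots,n$:*

*(I) for $r,s\in\{1,2\}$, the graphs $\langle S^r_i,S^s_j\rangle$;*

*(II) for $r\in\{1,2\}$ and each label $a$, the graphs whose root has label $a$, first child $S^r_i$ and no other child;*

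*(III) for $r\in\{1,2\}$ and $3\le k\le o$, the graphs whose root has label $1$, first child $S^r_i$, $k$-th child $S_j$ and no other child.*

The number of these graphs is at most
$$L=2o(n+1)^2+2m(n+1)\le2(1+1/n)^2p. \tag{2}$$

Within a block, let $F(i,j)$ be $\sigma^{-1}$ of the target. For $1\le i,j\le n$, form the differences
$$g_i=F(i,0)-F(0,0),\qquad h_j=F(0,j)-F(0,0),$$
$$H_{ij}=F(i,j)-F(i,0)-F(0,j)+F(0,0).$$
Blocks of type (II) have no index $j$ and give only $g$. From now on, subscripts on $F,g,h,H$ name the block. The *data* are all these differences together with $F_{11}(0,0)$.

Write the states of the frame as
$$x(S_0)=q,\qquad x(S_j)=q+Xe_j,\qquad X=\varepsilon\,\Xi,\qquad\|\Xi\|=1.$$
We call $\varepsilon$ the *size* of the frame. The data are an explicit function $G(\omega,q,X)$, obtained by applying (1) at the top two levels only. We treat $q$ and $X$ as additional unknowns.

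Let $G_\varepsilon(\omega,q,\Xi)$ be $G(\omega,q,\varepsilon\Xi)$ with every $g,h$ divided by $\varepsilon$ and every $H$ divided by $\varepsilon^2$. To describe its limit $G_0$ as $\varepsilon\to0$, put
$$q_1=q,\quad q_2=\sigma(A_1q+b),\quad \Xi_1=\Xi,\quad\Xi_2=D(1-q_2^2)A_1\Xi,$$
$$P_r=A_1\Xi_r,\quad Q_s=A_2\Xi_s,\quad u=A_1(q_2-q_1),$$
$$\tau_{rs}=A_1q_r+A_2q_s+b,\quad x_{rs}=\sigma(\tau_{rs}),\quad d_{rs}=c\,\sigma'(\tau_{rs}).$$
Since $\sigma''=-2\sigma\sigma'$, the limits for type (I) are
$$g_{rs}=P_r^Td_{rs},\qquad h_{rs}=Q_s^Td_{rs},\qquad H_{rs}=P_r^TD(-2x_{rs}d_{rs})Q_s. \tag{3}$$

The other blocks come in pairs $r=1,2$. Their root arguments are $\tau_r=A_1q_r+b_a$ in type (II), and $\tau_r=A_1q_r+A_kq+b$ in type (III). In both cases $\tau_2=\tau_1+u$. With $d_r=c\,\sigma'(\tau_r)$, the limits are
$$g_r=P_r^Td_r\qquad\text{and, in type (III),}\qquad H_r=P_r^TD(-2\sigma(\tau_r)d_r)A_k\Xi. \tag{4}$$

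**Definition 4.2** *Let*
$$\chi=\frac{\sigma''(\tau_{11})\,\sigma''(\tau_{22})}{\sigma''(\tau_{21})\,\sigma''(\tau_{12})}\in\mathbb R^n .$$
*The* margin *$\nu$ is the minimum of $1$ and the absolute values of:*

- *$\det\Xi$, $\det A_1$ and $\det A_2$;*
- *the entries of $c$, $u$, $x_{12}^2-x_{11}^2$ and the four vectors $x_{rs}$;*
- *the differences $\chi_i-\chi_j$ for $i\neq j$.*

*If $\chi$ is undefined, then $\nu=0$.*

Equivalent networks have the same margin. When $\nu>0$, we may therefore assume that $x_{11}$ has positive entries and that $\chi_1<\dots<\chi_n$. We then call $(\omega,q,\Xi)$ *normalized*.

**Algorithm** (`decode`)

**Input:** the data.
**Output:** a triple $(\omega,q,\Xi)$.

`begin`

1. $M\leftarrow H_{11}H_{21}^{-1}H_{22}H_{12}^{-1}$. Let $\Pi_1,\dots,\Pi_n$ be its spectral projectors, by increasing eigenvalue. Set $U\leftarrow[\Pi_1g_{11},\dots,\Pi_ng_{11}]$.
2. $f_0\leftarrow U^{-1}g_{12}$, and $f_s\leftarrow-2U^TH_{1s}^{-T}h_{1s}$ for $s=1,2$. Set
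$$x_{11}\leftarrow\sqrt{\frac{1-f_0}{(f_1/f_2)^2-f_0}}.$$
3. $d_{11}\leftarrow f_1x_{11}$; $\ c\leftarrow d_{11}/(1-x_{11}^2)$; $\ c_0\leftarrow F_{11}(0,0)-c^Tx_{11}$; $\ P_1\leftarrow D(d_{11})^{-1}U^T$; $\ Q_1\leftarrow D(-2x_{11})^{-1}U^{-1}H_{11}$.
4. $d_{21}\leftarrow Q_1^{-T}h_{21}$; $\ x_{21}\leftarrow-1/(2Q_1H_{21}^{-1}g_{21})$; $\ P_2\leftarrow D(-2x_{21}d_{21})^{-1}Q_1^{-T}H_{21}^T$; $\ u\leftarrow\sigma^{-1}(x_{21})-\sigma^{-1}(x_{11})$.
5. For each pair of blocks of type (II) or (III), set $d_r\leftarrow P_r^{-T}g_r$ and
$$\tau_1\leftarrow\sigma^{-1}\Big(\frac{\sqrt{d_1/d_2}-\cosh u}{\sinh u}\Big),\qquad\tau_2\leftarrow\tau_1+u.$$
Write $\tau^{(a)}$ for the value of $\tau_1$ in the type (II) pair with label $a$.
6. $q_2\leftarrow\sigma(\tau^{(1)})$; $\ A_1\leftarrow P_2P_1^{-1}D(1-q_2^2)^{-1}$; $\ \Xi\leftarrow A_1^{-1}P_1$; $\ A_2\leftarrow Q_1\Xi^{-1}$; $\ q\leftarrow q_2-A_1^{-1}u$; $\ b_a\leftarrow\tau^{(a)}-A_1q$.
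7. For each type (III) pair, set $Z_r\leftarrow D(d_r)^{-1}P_r^{-T}H_r$ and $A_k\leftarrow D(2\sigma(\tau_2)-2\sigma(\tau_1))^{-1}(Z_1-Z_2)\Xi^{-1}$.

`end`

**Lemma 4.1** *If $\psi=(\omega,q,\Xi)$ is normalized and has positive margin, then $\mathtt{decode}(G_0(\psi))=\psi$. This does not require $\|\Xi\|=1$. Moreover, for any data on which `decode` is defined and any $\lambda>0$, multiplying every $g,h$ by $\lambda$ and every $H$ by $\lambda^2$ multiplies the third output by $\lambda$ and leaves the other two unchanged.*

Proof: By (3), the matrices $Q_1,P_2,Q_2$ cancel in $M$, so
$$M=P_1^TD(\chi)P_1^{-T}.$$
The eigenvalues are distinct. Hence $\Pi_i=P_1^Te_ie_i^TP_1^{-T}$ and $U=P_1^TD(d_{11})$.

Equation (3) also gives
$$H_{rs}^{-T}h_{rs}=-\tfrac12P_r^{-1}(1/x_{rs}),\qquad H_{rs}^{-1}g_{rs}=-\tfrac12Q_s^{-1}(1/x_{rs}). \tag{5}$$
Thus $f_s=d_{11}/x_{1s}$ for $s=1,2$, while $f_0=(1-x_{12}^2)/(1-x_{11}^2)$. It follows that
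$$1-f_0=\frac{x_{12}^2-x_{11}^2}{1-x_{11}^2},\qquad (f_1/f_2)^2-f_0=\frac{x_{12}^2-x_{11}^2}{x_{11}^2(1-x_{11}^2)}, \tag{6}$$
which proves step 2. Steps 3 and 4 follow by substitution from (3), (5) and $u=\tau_{21}-\tau_{11}$.

For step 5, the identity $\sigma'=\cosh^{-2}$ gives
$$\sqrt{d_1/d_2}=\frac{\cosh(\tau_1+u)}{\cosh\tau_1}=\cosh u+\sigma(\tau_1)\sinh u.$$
Step 6 uses $\tau^{(a)}=A_1q+b_a$ and $P_2=A_1D(1-q_2^2)P_1$. Step 7 uses $Z_r=D(-2\sigma(\tau_r))A_k\Xi$, which follows from (4).

Under the rescaling, $U,P_r,Q_1,\Xi,Z_r$ are multiplied by $\lambda$, and all other assigned quantities are unchanged. □

The second statement of the lemma allows us to apply `decode` to the raw differences without knowing $\varepsilon$. Its third output then estimates $X$.

**Lemma 4.2** *Let $\psi^*$ be the normalized triple of a frame with margin $\nu>0$. There is $K\le2^{\mathrm{poly}(p+W+\log(1/\nu))}$ such that, for $0\le\varepsilon\le1/K$, the function*
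$$E_\varepsilon(\psi)=\mathtt{decode}(G_\varepsilon(\psi))-\psi$$
*is defined on the ball of radius $1/K$ about $\psi^*$. On this ball its norm and its Lipschitz constant are at most $K\varepsilon$. Errors of size $\lambda\le1/K$ in the data and in the individual operations change the result by at most $K\lambda$.*

Proof: In this proof $K$ denotes various bounds of the stated form.

At $\psi^*$, all arguments of $\sigma$ are at most $pW$ in modulus, so $\sigma'\ge1/K$ there. The formulas of Lemma 4.1, in particular (6), give the following facts about the run on $G_0(\psi^*)$:

- all quantities, including all matrix inverses, have norm at most $K$;
- all divisors and all arguments of square roots have modulus at least $1/K$;
- all arguments of $\sigma^{-1}$ are at distance at least $1/K$ from $\pm1$;
- the resolvent of $M$ has norm at most $K$ on the circle of radius $\nu/2$ about each $\chi_i$.

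Each projector is the contour integral of the resolvent over such a circle. Every operation is therefore analytic and bounded by $K$ on a complex ball of radius $1/K$ about its argument. Real perturbations of this size keep the eigenvalues real, since each circle still encloses exactly one of them. By Cauchy's estimates, the first two derivatives of each operation are at most $K$ on a smaller ball.

The computation has bounded depth, because the loops over $a$ and $k$ are parallel. The same bounds thus hold for `decode` on a ball of radius $1/K$ about $G_0(\psi^*)$, and the statement on errors follows.

Each entry of $G_\varepsilon$ is a value, an average over $[0,1]$ of a first derivative, or an average over $[0,1]^2$ of a mixed second derivative, of a network with two levels. So $G_\varepsilon(\psi)$ is smooth in $(\psi,\varepsilon)$, also at $\varepsilon=0$, and its first two derivatives are at most $K$.

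Positive margin and normalization persist within distance $1/K$ of $\psi^*$. Hence $E_0$ vanishes there, by Lemma 4.1. Integrating $\partial_\varepsilon E_\varepsilon$ and $\partial_\varepsilon\partial_\psi E_\varepsilon$ from $0$ to $\varepsilon$ gives the two bounds. □

**Algorithm** (`load`)

**Input:** the targets of the training set of a frame, each within $2^{-B}$.
**Output:** the weights.

`begin`

1. Form the data $Y$, and set $\psi_0\leftarrow\mathtt{decode}(Y)$.
2. For $i=0,\dots,B-1$, set $\psi_{i+1}\leftarrow\psi_i+\psi_0-\mathtt{decode}(G(\psi_i))$.
3. Return the weights in $\psi_B$.

`end`

Each operation is evaluated with absolute error at most $2^{-B}$.

**Theorem 4.1** *There is an absolute polynomial $\pi$ with the following property. Consider any frame with size $\varepsilon>0$ and margin $\nu>0$, and put $\pi_*=\pi(p+W+\log(1/\nu))$. Let $\ell\ge0$. If*
$$\varepsilon\le2^{-\pi_*}\quad\text{and}\quad B\ge\ell+\pi_*+2\log(1/\varepsilon),$$
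*then `load` recovers $\omega$ to $\ell$ bits in $\mathrm{poly}(p+B)$ bit operations.*

Proof: For the analysis, divide the third component of every iterate by $\varepsilon$. By Lemma 4.1, this replaces $G$ with $G_\varepsilon$. With exact targets and exact arithmetic,
$$\psi_0-\psi^*=E_\varepsilon(\psi^*),\qquad \psi_{i+1}-\psi^*=E_\varepsilon(\psi^*)-E_\varepsilon(\psi_i).$$
Choose $\pi$ so that $K\varepsilon\le1/(4K)$, with $K\ge1$ from Lemma 4.2. Then $\psi_0$ is within $1/(4K)$ of $\psi^*$, and each step at least halves the error.

We now account for rounding. Inverting the output unit amplifies errors by at most $2^{\mathrm{poly}(p+W)}$, and rescaling amplifies them by at most $\varepsilon^{-2}$. Each iterate therefore receives an additional error of at most $\lambda=K'2^{-B}\varepsilon^{-2}$, where $K'$ has the same form as $K$. For $\pi$ large enough, all iterates remain in the ball of Lemma 4.2, and the final error is at most $2^{-B}+2\lambda\le2^{-\ell}$.

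All stored numbers have $O(B)$ bits. Matrix inversion and the elementary functions take polynomial time. The eigenvalues are obtained to polynomially many bits by real root isolation. The projectors are then given by $\Pi_i=\prod_{j\ne i}(M-\chi_jI)/(\chi_i-\chi_j)$, with the computed eigenvalues. □

## 5 Frames built from topology alone

We need a frame whose size can be reduced without reducing its margin. From now on $n\ge4$.

**Definition 5.1** *Given integers $0\le T<T'$, put $C=\langle\Lambda_T,\Lambda_1\rangle$ and $C'=\langle\Lambda_{T'},\Lambda_1\rangle$. Let*
$$S_0=\langle\cdots\langle\langle\emptyset,C\rangle,C\rangle\cdots,C\rangle$$
*contain $n$ copies of $C$. Obtain $S_j$ by replacing the $j$-th copy from the bottom with $C'$. The training set of this frame is denoted by $\mathcal T(T,T')$.*

The frame uses only the label $1$. Put $\Delta=\|z_{T'}-z_T\|$ and $\xi=(z_{T'}-z_T)/\Delta$, with $\xi=e_1$ if $\Delta=0$. Define
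$$t_0=A_1z_T+A_2z_1+b,\qquad w=\sigma(t_0),\qquad\zeta=D(1-w^2)A_1\xi,$$
$$\beta=A_2w+b,\qquad\eta=A_2\zeta .$$
Here $w=x(C)$. The states $v_1,\dots,v_n$ along the spine of $S_0$ satisfy
$$t_1=\beta,\qquad v_i=\sigma(t_i),\qquad t_{i+1}=A_1v_i+\beta, \tag{7}$$
and $q=v_n$. With $D_i=D(1-v_i^2)$, define the matrix $\mathcal K$ by
$$\mathcal Ke_j=D_nA_1D_{n-1}A_1\cdots D_{j+1}A_1D_j\,\eta .$$
The list state in the $j$-th copy reaches the root through at most $n+1$ vertices. Taylor's formula therefore gives
$$\|X/\Delta-\mathcal K\|\le2^{\mathrm{poly}(p+W)}\Delta\qquad(\Delta>0). \tag{8}$$

We must bound $|\det\mathcal K|$ and the other terms of the margin from below, uniformly in $T$ and $T'$. The following terminology keeps track of the exceptional sets. For $0<\delta\le1/2$, put
$$N=p+W+\log(1/\delta).$$
A *box* is a set $[-R,R]^r$ with $R,r\le\mathrm{poly}(p+W)$, equipped with Lebesgue measure. All functions are Borel. In this section $K$ denotes various bounds of the form $2^{\mathrm{poly}(p+W)}$.

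**Definition 5.2** *A function $f$ on a box is* controlled *if, for every $\delta$, we have $|f|\ge2^{-\mathrm{poly}(N)}$ outside a set of measure at most $\delta$. A map between boxes is* diffuse *if, for some polynomial and every $\delta$, each set of measure at most $2^{-\mathrm{poly}(N)}$ has a preimage of measure at most $\delta$.*

The following facts are immediate:

- A composition of two diffuse maps is diffuse.
- A controlled function composed with a diffuse map is controlled.
- Coordinate projections are diffuse. So are *shears* $(y,x)\mapsto(y,x+h(y))$ with polynomially bounded $h$.
- The minimum modulus of polynomially many functions, controlled with the same polynomial, is controlled.

**Lemma 5.1** *Let $f(y,x)$ be a polynomial of degree $\mathrm{poly}(p+W)$ in the entries of $x$ and $\sigma(x)$, regarded as separate formal variables, with coefficients depending on $y$. If the largest modulus of the coefficients is controlled, then $f$ is controlled. In particular, every nonzero such polynomial with integer coefficients is controlled.*

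Proof: First let $f(t)=\sum_{j,k\le d}a_{jk}t^j\sigma(t)^k$ on $[-R,R]$, with $\max|a_{jk}|=1$. Put $J=(d+1)^2$. We claim that
$$\mathrm{vol}\{|f|<\lambda\}\le K\lambda^{1/J}\qquad(0<\lambda\le1). \tag{9}$$

The function $F=(e^{2t}+1)^df$ is the combination, with coefficients $a_{jk}$, of the $J$ functions
$$t^j(e^{2t}-1)^k(e^{2t}+1)^{d-k}.$$
These form a basis of the solutions of $\prod_{k=0}^d(\partial_t-2k)^{d+1}F=0$. Their Wronskian at $0$ is a nonzero integer. By Liouville's formula, its value at $t$ is that integer times $e^{d(d+1)^2t}$. Their derivatives up to order $J$ are at most $K$ on $[-R,R]$.

By Cramer's rule, at every point some derivative of $F$ of order less than $J$ has modulus at least $1/K$. The next derivative is bounded by $K$. After enlarging $K$, we can thus cut $[-R,R]$ into at most $K$ intervals, on each of which $|F^{(i)}|\ge1/K$ for one fixed $i<J$.

Let $s$ be the measure of $\{|F|<\lambda\}$ in such an interval. If $i=0$, then $s=0$ for $\lambda\le1/K$. If $i\ge1$ and $s>0$, choose $i+1$ points of this set at mutual distances at least $s/(i+1)$. The divided difference of $F$ at these points equals $F^{(i)}/i!$ at some point of the interval. Therefore
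$$\frac1{K\,i!}\le(i+1)\,\lambda\Big(\frac{i+1}s\Big)^i .$$
Solving for $s$, summing over the intervals and using $|F|\le K|f|$ gives (9).

Now let $x=(x_1,\dots,x_r)$. Substitute the values of $y,x_1,\dots,x_i$, and let $a_i$ be the largest modulus of the coefficients of the remaining polynomial. Thus $a_0$ is controlled and $a_r=|f|$. For fixed $y,x_1,\dots,x_{i-1}$, one of the coefficients defining $a_i$ is a function of $x_i$ of the form above, whose largest coefficient has modulus $a_{i-1}$. By (9) and Fubini's theorem, $a_i\ge\lambda a_{i-1}$ outside a set of measure $K\lambda^{1/J}$. Hence $|f|\ge\lambda^ra_0$ outside a set of measure $rK\lambda^{1/J}$. A choice $\lambda=2^{-\mathrm{poly}(N)}$ completes the proof. □

The next two lemmas deal with weight sharing. A matrix applied to a new direction produces a vector that can be treated as a new variable.

**Lemma 5.2** *Let $(y,A)$ range over a box, where $A$ is an $n\times n$ matrix. Let $v_1,\dots,v_r$ be polynomially bounded vectors, where $v_j$ is a function of $(y,Av_1,\dots,Av_{j-1})$. Let $\rho_j$ be the distance from $v_j$ to the span of its predecessors. If $\min_j\rho_j$ is controlled, then*
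$$(y,A)\mapsto(y,Av_1,\dots,Av_r)$$
*is diffuse. The hypothesis holds if the largest modulus of the $r\times r$ minors of $[v_1,\dots,v_r]$ is controlled.*

Proof: On the box, Lebesgue measure in $A$ is at most $K$ times the law of a standard Gaussian matrix. We may work with that law, extending the functions $v_j$ arbitrarily outside their domains.

Fix $y$ and condition on $Av_1,\dots,Av_{j-1}$. This determines $v_1,\dots,v_j$. By induction on $j$, the restriction of $A$ to the orthogonal complement of $v_1,\dots,v_{j-1}$ is still standard Gaussian. So $Av_j$ is conditionally Gaussian with covariance $\rho_j^2I$.

On the event $\min_j\rho_j\ge\rho$, the joint density of the vectors $Av_j$ is therefore at most $\rho^{-nr}$. Choose $\rho=2^{-\mathrm{poly}(N)}$ so that the complementary event has measure at most $\delta/2$ in the box. A set $\mathcal E$ then has a preimage of measure at most $\delta/2+K\rho^{-nr}\mathrm{vol}(\mathcal E)$.

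For the last statement, $\prod_j\rho_j$ bounds every $r\times r$ minor, and each $\rho_j$ is polynomially bounded. □

**Lemma 5.3** *The map $(y,A_1,\beta)\mapsto(y,t_1,\dots,t_{n+1})$ defined on a box by (7) is diffuse.*

Proof: By Lemma 5.2 and a shear, it suffices to control $\rho_1,\dots,\rho_n$ for the spine states. The number $\rho_1=\|\sigma(\beta)\|$ is controlled by Lemma 5.1. Let $R$ bound the entries of all the $t_i$ on the box.

Use the Gaussian law for $A_1$, take $j<n$, and condition on $t_1,\dots,t_j$. The entries of $t_{j+1}$ are then independent Gaussians with standard deviation $\rho_j$. Choose a unit vector $e$ orthogonal to $v_1,\dots,v_j$, and a coordinate in which $e$ has modulus at least $n^{-1/2}$.

We have $\rho_{j+1}\ge|e^T\sigma(t_{j+1})|$. In the chosen coordinate, $e^T\sigma(t_{j+1})$ is monotone, with slope of modulus at least $1/K$ on $[-R,R]$. If $t_{j+1}\in[-R,R]^n$, the inequality $\rho_{j+1}<\lambda\rho_j$ thus confines this coordinate to an interval of length $2K\lambda\rho_j$. That event has probability at most $2K\lambda$, whatever the value of $\rho_j$.

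Returning to Lebesgue measure, for $\lambda\le1$ we obtain $\min_j\rho_j\ge\lambda^n\rho_1$ outside a set of measure $K\lambda$. □

**Lemma 5.4** *As functions of $\omega\in[-W,W]^p$, the determinant $\det\mathcal K$ and all terms of the margin other than $\det\Xi$ are controlled. The polynomials do not depend on $T$ and $T'$, which may even be arbitrary Borel functions of $(A_1,b)$.*

Proof: We use only that $z_T\in[-1,1]^n$ and the unit vector $\xi$ are functions of $(A_1,b)$. We call a tuple diffuse when the map from $\omega$ to it is diffuse.

*(a) The weights.* By Lemma 5.1, $\det A_1$, $\det A_2$, and the entries of $c$ and $z_1=\sigma(b)$ are controlled. Since $\|A_1\|\le nW$, the least singular value of $A_1$ is controlled. Hence so is the largest modulus of an entry of $\alpha=A_1\xi$.

*(b) The branches.* Apply Lemma 5.2 to $A_2$ and the single vector $z_1$. After a shear, $(A_1,b,t_0)$ is diffuse.

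Choose $i$ with $|\alpha_i|$ maximal, and two further indices $j,k$. The minor of $[z_1,w,\zeta]$ on the rows $i,j,k$ is a polynomial in $w=\sigma(t_0)$, with coefficients depending on $(A_1,b)$. The coefficient of $w_i^2w_k$ is $\pm\alpha_i(z_1)_j$, which is controlled by (a). By Lemma 5.1 the minor is controlled.

Lemma 5.2 now applies to $A_2$ and the vectors $z_1,w,\zeta$. After a shear, $(A_1,b,t_0,\beta,\eta)$ is diffuse.

*(c) The spine.* By (b) and Lemma 5.3,
$$(b,t_0,\eta,t_1,\dots,t_{n+1})\ \text{ is diffuse.} \tag{10}$$

The determinant $\det\mathcal K$ is an integer polynomial in $(A_1,\eta,v_1,\dots,v_n)$, homogeneous of degree $\binom n2$ in $A_1$. As a formal polynomial it is nonzero: its value is $\pm1$ when all $v_i=0$, $A_1$ is the cyclic shift, and $\eta=e_1$. It is therefore nonzero at some formal point where $V=[v_1,\dots,v_n]$ is invertible.

By (7),
$$(\det V)\,A_1=[t_2-t_1,\dots,t_{n+1}-t_1]\operatorname{adj}V .$$
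Thus $(\det V)^{\binom n2}\det\mathcal K$ is an integer polynomial in $\eta$, the $t_i$ and the $v_i=\sigma(t_i)$. It is formally nonzero, because for invertible $V$ the formal variables $t_i$ can produce any matrix $A_1$. By (10) and Lemma 5.1 it is controlled. Since $|\det V|\le n^{n/2}$, the determinant $\det\mathcal K$ is controlled.

Next, $q_1=\sigma(t_n)$ and $q_2=\sigma(t')$, where $t'=t_{n+1}-t_1+b$. Replacing $t_{n+1}$ by $t'$ in (10) is a shear. The minor on the first four rows of
$$[z_1,w,q_1,q_2]=[\sigma(b),\sigma(t_0),\sigma(t_n),\sigma(t')]$$
is consequently controlled, by Lemma 5.1.

*(d) The roots.* The vectors $q_1,q_2$ are functions of $(A_1,b,A_2w)$. By (c), Lemma 5.2 applies to $A_2$ and $z_1,w,q_1,q_2$. After shears and a projection, $(A_1,b,\beta,\tau_{11},\tau_{12})$ is diffuse.

In these coordinates $q_1$ depends only on $(A_1,\beta)$. For invertible $A_1$, the map
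$$b\mapsto u=A_1\big(\sigma(A_1q_1+b)-q_1\big)$$
is injective, and its Jacobian has modulus at least $|\det A_1|/K$. Since $\det A_1$ is controlled, $(u,\tau_{11},\tau_{12})$ is diffuse. Hence the entries of $u$ are controlled, and $(\tau_{11},\tau_{12},\tau_{21})$ is diffuse.

Finally, $\tau_{22}=\tau_{12}+\tau_{21}-\tau_{11}$. By the addition formula for $\tanh$, each remaining term of the margin is a fixed rational function, with integer coefficients, of at most six entries of $x_{11},x_{12},x_{21}$. None of these functions is zero. In the case of $\chi_i-\chi_j$, this is because $\chi_i$ and $\chi_j$ are nonconstant functions of disjoint variables. The numerators are controlled by Lemma 5.1, and the denominators are bounded. □

We can now show that two lists with nearly equal states are all that the algorithm needs.

**Theorem 5.1** *There is an absolute polynomial $\pi_1$ with the following property. Let $n\ge4$, $o\ge2$, $m\ge1$, $W\ge1$ and $0<\delta\le1/2$. Let $T<T'$ be constants or Borel functions of $(A_1,b)$. Then for every $\omega\in[-W,W]^p$ outside a set of measure at most $\delta$, and every $\ell\ge0$, if*
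$$0<\Delta\le2^{-\pi_1(N)}\quad\text{and}\quad B\ge\ell+\pi_1(N)+2\log(1/\Delta),$$
*then `load` recovers $\omega$ to $\ell$ bits from its outputs on $\mathcal T(T,T')$, given within $2^{-B}$, in time $\mathrm{poly}(p+B)$.*

Proof: Remove the exceptional set of Lemma 5.4. Then $|\det\mathcal K|\ge2^{-\mathrm{poly}(N)}$, and $\|\mathcal K\|\le K$ always holds. If $\pi_1$ is large enough, (8) gives bounds of the same form for $X/\Delta$.

It follows that $\varepsilon/\Delta$, $\Delta/\varepsilon$ and $1/|\det\Xi|$ are at most $2^{\mathrm{poly}(N)}$. By Lemma 5.4, so is $1/\nu$. These bounds do not deteriorate when $\pi_1$ is increased. We may therefore choose $\pi_1$ so that both hypotheses of Theorem 4.1 hold. □

**Theorem 5.2** *(Polynomial-time loading) Let $n\ge4$, $o\ge2$, $m\ge1$, $W\ge1$, $\mu\ge1$ and $0<\delta\le1/2$. There is an explicit set $\mathcal T$ of at most $2(1+1/n)^2p$ trees, each with at most $\mu\,\mathrm{poly}(N)$ vertices, and there is a set of weights of measure at most $\delta$, with the following property.*

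*Let $\omega\in[-W,W]^p$ lie outside that set and settle in time $\mu$. For every $\ell\ge0$, given the outputs of $\omega$ on $\mathcal T$ with $\ell+\mu\,\mathrm{poly}(N)$ bits, `load` recovers $\omega$ to $\ell$ bits in $\mathrm{poly}(N+\mu+\ell)$ bit operations.*

*The returned network has $n$ hidden units. Its output error is at most $2^{-\ell}(2pW)^{h+1}$ on every graph with at most $h$ vertices per path.*

Proof: Use Theorem 5.1 with $\delta/2$, which replaces $N$ by $N+1$. Take
$$T=\lceil\mu(\pi_1(N+1)+\log n)\rceil,\qquad\mathcal T=\mathcal T(T,T+1).$$
Definition 3.1 gives $\Delta\le2^{-\pi_1(N+1)}$.

For a lower bound on $\Delta$, let $s$ be the least singular value of $A_1$. The mean value theorem gives
$$\|z_{t+1}-z_t\|\ge\sigma'(pW)\,s\,\|z_t-z_{t-1}\|.$$
Both $s$ and $\|z_1\|$ are controlled. Outside a further set of measure $\delta/2$, we thus have $\Delta>0$ and $\log(1/\Delta)\le(T+1)\,\mathrm{poly}(N)$. The claims follow from Theorem 5.1, equation (2) and Lemma 3.1. □

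In particular, every training set that contains $\mathcal T$, and whose targets come from such a network with the stated accuracy, can be loaded to any prescribed error in polynomial time.

Since $\delta$ enters only through its logarithm, the exceptional set can be made a negligible part of the class. The networks that settle in time $\mu$ include those with all entries of $A_1$ in $[-1/(3n),1/(3n)]$, so they have measure at least $(2n)^{-n^2}$. The choice $\delta=2^{-p}(2n)^{-n^2}$ excludes at most a fraction $2^{-p}$ of them, at polynomial cost.

The theorem also gives a smoothed guarantee in the sense of Spielman and Teng (2004). Take any network with $\|A_1\|<1$. Add to each weight independent uniform noise of width $\gamma$, small enough to keep $\|A_1\|\le e^{-1/\mu}$ and the weights in $[-W,W]$. The failure probability is at most $\delta\gamma^{-p}$, so the cost is polynomial in $\log(1/\gamma)$.

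If the depth of the trees is not restricted, settling is unnecessary.

**Corollary 5.1** *Let $n\ge4$, $o\ge2$ and $m\ge1$. For almost every $\omega\in\mathbb R^p$ there are $T<T'$, depending on $\omega$, such that `load` recovers $\omega$ to any number of bits from sufficiently accurate outputs on $\mathcal T(T,T')$. In $[-W,W]^p$, outside a set of measure at most $\delta$, one can take $T'\le2^{\mathrm{poly}(N)}$.*

Proof: Each difference $z_{T'}-z_T$ is analytic in $(A_1,b)$. It is nonzero at $A_1=I$, $b=(1,\dots,1)$, where the entries of $z_t$ increase strictly. So the states $z_t$ are distinct for almost every $\omega$.

By the pigeonhole principle in $[-1,1]^n$, some pair $T<T'\le2^{\mathrm{poly}(N)}$ has $\Delta\le2^{-\pi_1(N)}$. The first such pair is a Borel function of $(A_1,b)$, so Theorem 5.1 applies. Finally let $\delta\to0$ for each integer $W$. □

The number of examples in Theorem 5.2 is optimal within the factor $2(1+1/n)^2$.

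**Proposition 5.1** *Fix fewer than $p$ graphs. Every set of weights of positive measure contains two inequivalent networks with the same outputs on these graphs.*

Proof: The map from weights to outputs is analytic and has rank less than $p$. Outside a null set its rank is maximal, and there it is a projection with fibres of positive dimension in suitable local coordinates. By Fubini's theorem, a set of positive measure meets some fibre in infinitely many points. Each equivalence class is finite. □

### 5.1 A worked example

Take binary trees with one label and four hidden units. The network has $p=41$ weights. The set $\mathcal T(T,T+1)$ has four blocks of type (I) with $25$ trees each, and two blocks of type (II) with $5$ trees each.

These $110$ trees share almost all their substructures. The minimal DOAG of Gori and Sperduti (2005), which represents each distinct subtree once, has $T+127$ vertices. There are $T+1$ list vertices, the two roots of $C$ and $C'$, $14$ spine vertices, and $110$ roots. Increasing $T$ lengthens only the list.

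Suppose that one hidden unit has output weight $2$, and that its entries in $x_{11}$ and $x_{12}$ are $1/2$ and $1/3$. In the limit of a small frame, step 2 of `decode` finds for this unit
$$f_0=\tfrac{32}{27},\qquad f_1=3,\qquad f_2=\tfrac92 .$$
These numbers do not depend on the unknown size or orientation of the simplex. From them,
$$x_{11}^2=\frac{1-32/27}{4/9-32/27}=\frac14,\qquad d_{11}=\frac32,\qquad c=\frac{3/2}{1-1/4}=2,$$
which is the correct output weight.

## 6 Conclusions

A fixed family of trees, with about two examples per weight, makes loading polynomial for all but an exponentially small fraction of the tanh recursive networks that have at least four units, at least two pointers, polynomially bounded weights and polynomial settling time. No hidden unit is added. The solution found approximates the generating network, so it also generalizes. Depth supplies a small change of state, and branching copies that change into $n$ independent directions.

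The result needs real targets with polynomially many accurate bits, and a training set that contains the prescribed trees. The polynomials have not been optimized. The algorithm is not gradient descent, and we make no claim about local minima.

Three questions remain open. The first is whether polynomial time is possible for networks that do not settle. The second is whether a comparable result holds for sequences over two symbols, where no branching is available. The third is what can be achieved with class labels in place of real targets.
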